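# The Unpredictability of Most Probable Deceivers in Formal-Theoretic Learning Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abrahão et al. argue that a learning algorithm can be deceived unpredictably by a dataset that is, up to a constant factor, the most probable one above a given size under the universal distribution. We determine how unpredictable such a dataset can be. Let the factor be $2^c$ and the size threshold be the Busy Beaver value $BB(n)$. Measure unpredictability by the prefix complexity of the final model given the learner and the available data. Our lower bounds hold for every total computable learner that is *open-ended*: it fits arbitrarily large datasets, and fresh data can always force it to any of infinitely many new models. For fixed large $c$, the greatest unpredictability is $\log n\pm O(\log\log n)$ on a set of $n$ of density one. Nevertheless, it does not tend to infinity, for any learner or any $c$. For an open-ended learner and large $c$, its lower limit as $n\to\infty$ lies between $BB''(c-O(\log c))$ and $BB''(c+O(\log c))$, where $BB''$ is the Busy Beaver function relative to the second Turing jump.

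## 1. Introduction

A preference for simple explanations is the usual justification for generalising from data, and the universal distribution is a general form of this preference. Abrahão, Zenil, Porto, Winter, Wehmuth and D'Ottaviano [1] argue that it does not protect a learner. For a learning algorithm $P$, they describe a large dataset on which $P$ finds a model that fresh data refute, while the correct model is unpredictable from the available data. Their main result [1, Theorems 5.5 and 5.6] states that, above a suitable size, this deceiver is at least as probable as any other dataset, up to a factor $2^{O(K(P))}$. They call this the *simplicity bubble effect*.

The two demands on the deceiver compete, since hidden information tends to lower algorithmic probability. The proof in [1] hides bits of the halting probability in the fresh data and charges each bit to the exponent of the factor. It also treats one size threshold for each learner. This article asks how much unpredictability a fixed factor permits, and how much can be achieved at all large thresholds.

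Formally, let $x$ be the available data and $y$ the fresh data. Call $(x,y)$ *$c$-dominant at scale $n$* if $|x|\ge BB(n)$ and $K(x,y)\le n+c$. Up to a constant change in $c$, this says that no dataset above the same threshold is more than $2^c$ times as probable. The *surprise* of $(x,y)$ is the complexity of the model learnt from all the data, given $x$ and $P$. Let $S_P(n,c)$ be the largest surprise of a deceiver that is $c$-dominant at scale $n$.

The upper bounds below hold for every total computable learner. The lower bounds require it to be open-ended (Definition 4.2). Theorem 5.3 shows that, for fixed $c\ge K(P)+O(1)$,

$$S_P(n,c)=\log n\pm O(\log\log n)$$

on a set of scales of density one, and that the upper bound holds at every scale. Thus a fixed factor permits unbounded surprise.

Our main result, Theorem 5.6, shows that the exceptional scales cannot be removed and determines the surprise that remains on them. For all sufficiently large $c$,

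$$BB''\big(c-K(P)-O(\log c)\big)\ \le\ \liminf_{n\to\infty}S_P(n,c)\ \le\ BB''\big(c+O(\log c)\big).$$

The surprise attainable at all large scales is therefore finite for each $c$. As a function of $c$, however, it outgrows every function computable from the second jump $\emptyset''$.

For the lower bounds, the fresh data reveal the *complexity* of the available data. This costs only a constant factor in probability, and we arrange that the available data conceal their complexity at almost every scale. For the upper bound, we label the halting programs so that the available data and a label determine the fresh data. At infinitely many scales, a fixed finite set of labels suffices.

Section 2 gives the background. Sections 3 and 4 define dominance, deception and surprise. Section 5 proves the theorems. Section 6 gives consequences for randomised learners and for the Busy Beaver function itself.

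## 2. Background

### 2.1. Basic concepts in algorithmic information theory

Finite objects are identified with natural numbers, and logarithms are binary. Fix an optimal prefix machine $U$, and write $K(\cdot)$ and $K(\cdot\mid\cdot)$ for prefix complexity. Unless stated otherwise, constants in Sections 2–6 depend only on the reference machines and encodings. We use the following standard results [6, 7].

- **Coding theorem.** The universal probability of $v$ is $2^{-K(v)\pm O(1)}$. A probabilistic algorithm outputs $v$ on input $w$ with probability $O(2^{-K(v\mid w)})$, where the constant depends on the algorithm.
- **Symmetry of information.** $K(v,w)=K(v)+K(w\mid v,K(v))\pm O(1)$. In particular, $K(v,K(v))=K(v)\pm O(1)$.
- **Kraft–Chaitin theorem.** Suppose that a fixed algorithm, given $w$, enumerates requests $(v,\ell)$ with $\sum2^{-\ell}\le1$. Then, uniformly in $w$, there is a prefix machine with one program of length $\ell$ and output $v$ for each request, and no other programs. Hence $K(v\mid w)\le\ell+O(1)$.

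As in [1], put

$$BB(n)=1+\max\{U(p):|p|\le n\},$$

with $\max\emptyset=0$. Then $K(BB(n))\le n+O(1)$, and

$$K(k)\le n\ \Longrightarrow\ k<BB(n).\tag{1}$$

The functions $K''$ and $BB''$ are defined in the same way with the oracle $\emptyset''$. They also satisfy (1).

Fix a computable enumeration of the halting programs of $U$, with at most one program at each stage $t\ge1$. By delaying programs, we may assume that a program enumerated at stage $t$ has length and output less than $t$. If its output encodes a pair of datasets $(x,y)$, we may also assume that $x$ has fewer than $t$ points. Finally, $K_t(\cdot\mid\cdot)$ denotes a computable approximation of $K(\cdot\mid\cdot)$ from above.

### 2.2. Complexity of complexity and large numbers

The closest earlier results concern the complexity of complexity. Gács [4] proved that some strings give little information about their own complexity. Bauwens and Shen [5], building on a game due to Kalinina, obtained for every $\ell$ a string $w$ of length $\ell$ with $K(K(w)\mid w)\ge\log\ell-O(1)$. They note that this also follows from work of Beigel et al. [9].

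Their strategy gives a string a shorter description whenever its current description length becomes easy to guess. We use this idea in Lemma 5.1. In their game, the opponent decides where in a long interval the complexity ends up. We need to prescribe it up to $O(1)$, at all but a few values, for objects of Busy Beaver size. To our knowledge, this strengthening and the converse in Lemma 5.5 are new.

Andreev [8] compares several Busy Beaver functions and shows that they agree up to a logarithmic shift of the argument. Naming a late stage by counting the weight enumerated before it, as we do in Lemma 5.5, is a standard device that also appears there.

In learning theory, Legg [10] bounds the complexity of predictors for all simple sequences, and Chernov, Hutter and Schmidhuber [11] bound future prediction errors using conditional complexity. Later work on the simplicity bubble [2, 3] discusses its epistemological consequences.

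## 3. Learning algorithms and dominant datasets

### 3.1. Datasets, models and optimality

A *dataset* is a finite sequence of points from a nonempty, effectively encoded set. Its *size* $|x|$ is its number of points, and $xy$ denotes concatenation. A *split dataset* is a pair $(x,y)$, corresponding to $(\mathrm D_a,\mathrm D_{new})$ in [1].

**Definition 3.1 (Learning algorithm).** A *learning algorithm* $P$ is a program that computes a total map $x\mapsto P(x)$ from datasets to encoded models, and decides a relation "$M$ is optimal for $x$".

Any performance measure, formal theory or pseudorandom generator used by the learner is part of $P$.

Our running example is *squared-error regression*. The points are natural numbers, and the $j$-th point is the label of input $j$. Models come from a computably indexed family of total rational-valued functions. A model is optimal when its mean squared error is at most a fixed rational $\varepsilon\ge0$.

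### 3.2. Dominance

**Definition 3.2 (Dominant dataset).** The set of split datasets that are *$c$-dominant at scale $n$* is

$$\mathcal D_c(n)=\{(x,y):\ |x|\ge BB(n),\ K(x,y)\le n+c\}.$$

By (1), every split dataset with $|x|\ge BB(n)$ has complexity at least $n-O(1)$. Repeating one point $BB(n)$ times gives complexity at most $n+O(1)$. Thus the largest universal probability above this threshold is $2^{-n\pm O(1)}$, and Definition 3.2 expresses the comparison in [1, Theorem 5.6] with factor $2^{c\pm O(1)}$. The same comparison holds for every threshold between $BB(n-1)$ and $BB(n)$, so the scales cover all thresholds.

## 4. Deceivability of datasets and the surprise of models

**Definition 4.1 (Deceiving dataset).** A split dataset $(x,y)$ *deceives* $P$ if $P(x)$ is optimal for $x$ but not for $xy$, and $P(xy)$ is optimal for $xy$.

**Definition 4.2 (Open-ended learner).** A learning algorithm $P$ is *open-ended* if:

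1. there are arbitrarily large $x$ for which $P(x)$ is optimal for $x$;
2. for each such $x$, the set $\{P(xy):(x,y)\text{ deceives }P\}$ is infinite.

These conditions make explicit what the searches in [1, Lemmas 5.3 and 5.4] rely on. Some such assumption is needed, since a learner with finitely many models has bounded surprise.

In squared-error regression, every learner that always returns an optimal model is open-ended. Indeed, append one label $v$ to $x$. Each fixed model, including $P(x)$, is optimal for only finitely many of these extensions.

**Definition 4.3 (Surprise).** The *surprise* of $(x,y)$ for $P$ is $K(P(xy)\mid x,P)$. We write $S_P(n,c)$ for the largest surprise of a member of $\mathcal D_c(n)$ that deceives $P$, and put $S_P(n,c)=0$ if there is none.

Adding $P(x)$ to the condition changes the surprise by $O(1)$, so this is the quantity bounded from below in the proof of [1, Theorem 5.5]. Since $P$, $x$ and $y$ determine $P(xy)$,

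$$K(P(xy)\mid x,P)\le K(y\mid x)+O(1).\tag{2}$$

Definition 4.1 of [1] asks that the conditional complexity of the model be within a fixed constant of its unconditional complexity. This is impossible when the data are large and the model is complex, which is why we measure surprise directly. The proof is a familiar argument about the halting probability (compare [12]), and we claim no novelty for it.

**Proposition 4.4.** *For every $C$ there is $k$ such that $|x|\ge k$ and $K(M)\ge k$ imply $K(M\mid x)<K(M)-C$.*

*Proof.* Let $\Omega_t$ be the sum of $2^{-|p|}$ over the programs enumerated by stage $t$, and let $\Omega$ be its limit, which is irrational. Given $b$, let $k$ be the first stage at which $\Omega_k$ and $\Omega$ have the same first $b$ binary digits.

If $|x|\ge k$, these digits can be read from $\Omega_{|x|}$, so $x$ and $b$ compute $k$. The programs enumerated after stage $k$ have total weight at most $2^{-b}$. If $K(M)\ge k$, they include a shortest program for $M$. The Kraft–Chaitin theorem gives

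$$K(M\mid x)\le K(M)-b+K(b)+O(1).$$

It remains to choose $b$ large enough. ∎

## 5. The surprise of dominant deceivers

A *schedule* is a total computable function $(t,i)\mapsto g_t(i)\in\mathbb N$ that is nondecreasing in $i$ and, for each $i$, changes at most $2^i$ times as $t$ grows. Write $g(i)$ for its limit. Every computable nondecreasing function is a schedule that never changes.

The first lemma constructs numbers of Busy Beaver size that conceal $g(i)$ bits about their scale.

**Lemma 5.1.** *Let $e$ be a program for a schedule with limit $g$, and let $z$ be a string. There are a set $E\subseteq\mathbb N$ and numbers $N_i$, for $i\notin E$, such that:*

- (a) $|E\cap[0,i]|\le2^{g(i)}$ *for every* $i$;
- (b) $N_i\ge BB(2i)$;
- (c) $K(N_i,i\mid e,z)\le2i+O(1)$;
- (d) $K(i\mid N_i,z)\ge g(i)$.

*Proof.* We maintain a finite stack, initially empty, whose levels are numbered upward from $0$. Each level either holds a number or is a *gap*. Erasing a level removes it from the stack. Stage $t$ has three steps.

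1. **Erase.** If a program $p$ is enumerated at stage $t$, erase all levels $i\ge\lceil|p|/2\rceil$. If $g_t(j)\ne g_{t-1}(j)$ for a level $j$ of the stack, erase all levels $i\ge j$.
2. **Move.** If some level $i$ holds a number $N$ with $K_t(i\mid N,z)<g_t(i)$, take the least such $i$. Let $i'$ be the highest gap below $i$. Erase all levels above $i'$, and write $N$ at level $i'$.
3. **Extend.** Add one level $i$ at the top. If fewer than $2^{g_t(i)}$ gaps lie below it, make it a gap. Otherwise write the number $t$ there.

*The gap needed in Step 2 exists.* We show that after each step of stage $t$, if level $i$ holds $N$, then

$$\#\{\text{gaps below }i\}\ \ge\ \#\{j\le i:K(j\mid N,z)<g_t(j)\}.\tag{3}$$

Step 1 changes neither side for a surviving level. In Step 2, the set on the right contains $i$, so there is a gap below $i$. Moving $N$ to the highest such gap lowers the left side by exactly one and the right side by at least one. Lower levels are unaffected. For a number written in Step 3, the left side is at least $2^{g_t(i)}$. The right side is smaller, because each $j$ that it counts has a description of length less than $g_t(j)\le g_t(i)$. This proves (3).

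*Counting the writes.* Let $a_i$ be the total number of writes at level $i$. Let $b_j$ be the number of halting programs with $\lceil|p|/2\rceil=j$, plus the number of changes of $g_t(j)$. Then

$$\sum_jb_j4^{-j}\le1+\sum_j2^{-j}=3.$$

Between two writes at level $i$, that level must be erased. Each erasure is caused by an event counted in some $b_j$ with $j\le i$, or by a write below $i$. Hence

$$a_i\le1+\sum_{j\le i}b_j+\sum_{j<i}a_j.$$

By induction, every $a_i$ is finite, and every level is erased finitely often. For $A_m=\sum_{i\le m}a_i4^{-i}$, summing geometric series gives

$$A_m\le\tfrac43+\tfrac43\cdot3+\tfrac13A_m,$$

so $A_m\le8$.

Whenever $N$ is written at level $i$, request a description of $(N,i)$ of length $2i+3$. The total weight is at most $1$, and the construction is computable from $(e,z)$. Thus every pair ever written satisfies the bound in (c).

*The limit.* Once the levels up to $i$ are no longer erased, Step 3 ensures that level $i$ is eventually present forever. It can then change only once, from a gap to a number. Let $E$ be the set of final gaps. For $i\notin E$, let $N_i$ be the final number at level $i$. We have proved (c).

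For (a), let $j$ be the largest element of $E\cap[0,i]$, if there is one. When level $j$ was last added, at stage $t$, it had fewer than $2^{g_t(j)}$ gaps below it. A later change of $g_t(j)$ or of a lower level would have erased it. Hence $|E\cap[0,i]|\le2^{g(j)}\le2^{g(i)}$.

For (b), note that the number $N_i$ enters the stack only at stage $N_i$, moves only downward, and cannot return after leaving. From that stage on, it is therefore always at a level $\ge i$. By Step 1, no program of length at most $2i$ is enumerated after stage $N_i$. All outputs of such programs are thus less than $N_i$.

If (d) failed, Step 2 would erase level $i$ at every sufficiently late stage, which is impossible. ∎

The next lemma turns these numbers into deceivers.

**Lemma 5.2.** *There is a constant $C_0$ with the following property. Let $P$ be open-ended, let $e$ be a program for a schedule with limit $g$, and let $c\ge K(P)+K(e)+C_0$. Then there is a set $E$ satisfying Lemma 5.1(a) such that*

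$$S_P(n,c)\ge g(\lceil n/2\rceil)-C_0\qquad\text{whenever }\lceil n/2\rceil\notin E.$$

*Proof.* Fix a computable ordering of all datasets. Let $x_N$ be the first dataset of size at least $N$ for which $P$ returns an optimal model. Go through the datasets $y$ in order. Keep $y$ if $(x_N,y)$ deceives $P$ and $P(x_Ny)$ differs from the models of all previously kept datasets. Call the kept datasets $y_{N,0},y_{N,1},\dots$.

Since $P$ is open-ended, $x_N$ and $y_{N,i}$ exist for all $N$ and $i$. They are computable from $P$, $N$ and $i$. Conversely, $i$ is computable from $P$, $N$ and the model $P(x_Ny_{N,i})$.

Apply Lemma 5.1 with $z=P$. For $i=\lceil n/2\rceil\notin E$, put $x=x_{N_i}$ and $y=y_{N_i,i}$. Then $|x|\ge BB(2i)\ge BB(n)$, and

$$K(x,y)\le K(e)+K(P)+K(N_i,i\mid e,P)+O(1)\le n+c$$

if $C_0$ is large enough. So $(x,y)$ is a deceiving member of $\mathcal D_c(n)$. Finally,

$$g(i)\le K(i\mid N_i,P)\le K(P(xy)\mid x,P)+O(1).\qquad∎$$

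This determines the surprise at almost every scale.

**Theorem 5.3.** *For every learning algorithm $P$ and all $n,c$,*

$$S_P(n,c)\le K(n)+c+O(1).$$

*There is a constant $C$ such that, if $P$ is open-ended and $c\ge K(P)+C$, then*

$$S_P(n,c)\ge\log n-\log\log n-O(1)$$

*for all $n\ge2$ outside a set with $O(L/\log L)$ elements below $L$.*

*Proof.* Let $(x,y)\in\mathcal D_c(n)$ and $k=K(x)$. By (1), $k-n\ge-O(1)$. Therefore

$$K(k)\le K(n)+2\log(|k-n|+1)+O(1)\le K(n)+(k-n)+O(1).$$

Symmetry of information gives $K(y\mid x,k)\le n+c-k+O(1)$. Adding the two bounds yields $K(y\mid x)\le K(n)+c+O(1)$, and (2) gives the first claim.

For the second claim, apply Lemma 5.2 to the computable nondecreasing function

$$g(i)=\lfloor\log i-\log\log i\rfloor\quad(i\ge4),\qquad g(i)=0\quad(i<4).\tag{4}$$

For $L\ge4$, at most $2\cdot2^{g(L)}\le2L/\log L$ scales $n\le L$ are excluded. ∎

Since $K(n)\le\log n+O(\log\log n)$, the two bounds agree up to $O(\log\log n)$ when $c$ is fixed.

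### 5.1. Surprise at all large scales

If $g$ is bounded, the exceptional set in Lemma 5.2 is finite. A short program for a schedule can produce a very large bounded limit.

**Lemma 5.4.** *Suppose that a program $q$ outputs $d$ with oracle $\emptyset''$. From $q$ one can compute, without an oracle, a program for a schedule whose limit is bounded and is eventually at least $d$.*

*Proof.* Let $A_s$ be the finite set produced in $s$ steps of an enumeration of $\emptyset''$ relative to $\emptyset'$. Let $f(s)$ be the output of $q$ with oracle $A_s$ within $s$ steps, or $0$ if there is none. Then $f(s)=d$ for all large $s$, so $f$ is bounded. From $q$ we obtain an oracle machine $\Phi$ with $\Phi^{\emptyset'}=f$.

Let $H_t$ be the part of $\emptyset'$ enumerated in $t$ steps. Consider the computations $\Phi^{H_t}(s)$, for $s\le i$, that halt within $i$ steps and query only numbers less than $i$. Let $g_t(i)$ be their largest output, or $0$ if there are none.

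This function is computable and nondecreasing in $i$. It changes with $t$ only when $H_t\cap[0,i)$ changes, hence at most $i$ times. In the limit, only true values of $f$ contribute, and each of them contributes for all large $i$. Thus $g(i)$ is eventually equal to $\max_sf(s)\ge d$. ∎

The next lemma is the converse. It concerns all dominant datasets and does not involve a learner.

**Lemma 5.5.** *For every $c\ge2$ there is a number $d$ with $K''(d)\le c+O(\log c)$ such that, for infinitely many $n$,*

$$K(y\mid x)\le d\qquad\text{for every }(x,y)\in\mathcal D_c(n).$$

*Proof.* Choose a constant $a\ge1$ such that $K(|x|)\le K(x,y)+a$ for all split datasets, and $K(t)\le|p|+a$ whenever $p$ is enumerated at stage $t$. Put $n_i=i(c+a)$. Divide the halting programs into *blocks*. Block $0$ contains those of length at most $c$. For $i\ge1$, block $i$ contains those with

$$n_{i-1}+c<|p|\le n_i+c.$$

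Let $b=3\lceil\log c\rceil+b_0$, where $b_0$ is a constant chosen below, and let $r=2^{c+b}$.

Each block has a counter, initially $0$. When a program of block $i$ is enumerated, we *reset* all counters above $i$ to $0$ and increase counter $i$ by one. If counter $i$ reaches $r$, we reset it too, and call this an *overflow*. An operation counts as a reset even if the counter was already $0$. This process is computable from $c$ and $b$.

*Claim 1. Counter $i$ is never reset at a stage $t\ge BB(n_i)$.*

If the reset is caused by a lower block, then $K(t)\le n_{i-1}+c+a=n_i$.

For each overflow of counter $i$, request a description of its stage of length $n_i-b$. The weight of this request is $r\,2^{-n_i-c}$. This is at most the total weight of the $r$ programs counted since the previous reset, or since the start. In particular, the requested length is nonnegative. Each program is charged at most once, so the requests for all counters have total weight at most $1$. Hence an overflow stage $t$ satisfies

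$$K(t)\le n_i-b+K(c,b)+O(1).$$

Since $K(c,b)\le2\log c+2\log b_0+O(1)$, a large enough $b_0$ gives $K(t)\le n_i$. In both cases, (1) proves the claim.

We now label some of the programs. Suppose that $p$ belongs to block $i$, outputs $(x,y)$, and is enumerated at stage $t$. Call $p$ *eligible* if counter $i$ is not reset at any stage in $[\,|x|,t\,]$. The *label* of an eligible program is $(j,\rho)$, where, at the end of stage $t$,

- $j$ is the value of counter $i$;
- $\rho$ is the number of counters below $i$ whose value is less than $j$.

*Claim 2. Distinct eligible programs with the same available data $x$ have distinct labels.*

Let the programs be enumerated at stages $t<t'$, in blocks $i$ and $i'$, with labels $(j,\rho)$ and $(j,\rho')$. We show that $\rho>\rho'$.

Since $|x|<t$ and the second program is eligible, counter $i'$ is not reset during $[t,t']$. So no program of a block below $i'$ is enumerated in this interval. It follows that $i'\le i$, and that the counters below $i'$ do not change in the interval.

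Counter $i'$ does not decrease in the interval, and it increases to $j$ at stage $t'$. Its value at the end of stage $t$ is therefore less than $j$. Counter $i$ has value $j$ at that time, so $i'<i$. Thus $\rho$ counts counter $i'$, as well as every counter that $\rho'$ counts. This proves the claim.

Given $x$, $c$ and the label of an eligible program with output $(x,y)$, we can run the process until that program appears. Hence

$$K(y\mid x)\le K(c,j,\rho)+O(1).\tag{5}$$

It remains to find infinitely many scales with bounded labels. Each block is finite, so counter $i$ has a final value $J_i<r$. Put

$$J=\liminf_{i\to\infty}J_i,\qquad R=\#\{i:J_i<J\}.$$

Then $R$ is finite, and $J_i=J$ for infinitely many $i$.

Fix such an $i\ge1$. Let $(x,y)\in\mathcal D_c(n_i)$, and let $p$ be a shortest program for $(x,y)$. By (1),

$$n_i+c\ \ge\ |p|\ \ge\ K(|x|)-a\ >\ n_i-a\ =\ n_{i-1}+c,$$

so $p$ belongs to block $i$. By Claim 1, counter $i$ is never reset from stage $|x|$ onward. Therefore $p$ is eligible, and its label satisfies $j\le J_i=J$.

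When $p$ is enumerated, all lower counters have their final values, because a later change would reset counter $i$. Thus

$$\rho=\#\{i'<i:J_{i'}<j\}\le R.$$

By (5), $K(y\mid x)\le d$, where $d=c+r+R+C_1$ for a suitable constant $C_1$.

Finally, $J_i$ is computable from $c$ and $i$ with oracle $\emptyset'$. Given $c$ and $J$, the oracle $\emptyset''$ can therefore find a bound on the finite set $\{i:J_i<J\}$, and then compute $R$ and $d$. Once $c$ is known, $J$ can be written with exactly $c+b$ bits. Hence

$$K''(d)\le K(c)+c+b+O(1)=c+O(\log c).\qquad∎$$

We can now prove the main theorem.

**Theorem 5.6.** *There is a constant $C$ such that, for every learning algorithm $P$ and every $c\ge2$,*

$$\liminf_{n\to\infty}S_P(n,c)\le BB''\big(c+\lceil C\log c\rceil\big).$$

*For each $c$, one infinite set of scales witnesses this bound for all $P$. If $P$ is open-ended, then for all sufficiently large $c$,*

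$$\liminf_{n\to\infty}S_P(n,c)\ge BB''\big(c-K(P)-\lceil C\log c\rceil\big).$$

*Proof.* At the scales given by Lemma 5.5, inequality (2) bounds $S_P(n,c)$ by $d+C_2$, where the constant $C_2$ does not depend on $P$. Since $K''(d+C_2)\le c+O(\log c)$, the upper bound follows from the relativised form of (1).

For the lower bound, put $m=c-K(P)-\lceil C\log c\rceil$. For large $c$, some program $q$ of length at most $m$ outputs $BB''(m)-1$ with oracle $\emptyset''$. Apply Lemma 5.4 to $q$, and add $C_0+1$ to the resulting schedule. We obtain a program $e$ for a schedule whose limit $g$ is bounded and is eventually at least $BB''(m)+C_0$. Moreover,

$$K(e)\le K(q)+O(1)\le m+2\log c+O(1).$$

For large enough $C$, this gives $c\ge K(P)+K(e)+C_0$, so Lemma 5.2 applies. Its exceptional set is finite because $g$ is bounded. Hence $S_P(n,c)\ge BB''(m)$ for all large $n$. ∎

## 6. Discussion

For open-ended learners, the theorem of [1] can be strengthened in two ways with a factor that does not depend on the scale. The surprise can tend to infinity on a set of scales of density one. Alternatively, it can exceed a very large constant at every sufficiently large scale. Theorem 5.6 rules out the common strengthening: no family of $c$-dominant deceivers with a member at every large scale has surprise tending to infinity.

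### 6.1. One family for all learners

Learners with access to true randomness are left open in [1]. In squared-error regression, a single family of dominant datasets defeats all of them, with a factor independent of the learner.

**Corollary 6.1.** *In squared-error regression, there are a constant $c$ and, for all $i$ in a set of density one, datasets $(x_i,y_i)\in\mathcal D_c(2i)$ with the following properties. The dataset $x_i$ consists of zeros, and $y_i$ is a single point. Every probabilistic algorithm, given $x_i$, returns a model that is optimal for $x_iy_i$ with probability $O(\log i/i)$. The last constant depends on the algorithm, the model family and $\varepsilon$.*

*Proof.* Apply Lemma 5.1 with the function (4) and empty $z$. For $i\notin E$, let $x_i$ consist of $N=N_i$ zeros, and let $y_i$ be the label $iN$. Parts (b) and (c) give dominance.

An optimal model $M$ for $x_iy_i$ satisfies

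$$|M(N+1)-iN|\le\sqrt{\varepsilon(N+1)},$$

which is less than $N/2$ for large $i$. Consider the procedure that takes $N$, runs the learner on $N$ zeros, and rounds $M(N+1)/N$ to the nearest integer. It outputs $i$ whenever the learner succeeds. By the coding theorem and part (d), this has probability $O(2^{-g(i)})=O(\log i/i)$. ∎

### 6.2. Recovering the index of a Busy Beaver value

The two main lemmas also have a consequence that does not mention learning.

**Corollary 6.2.**

1. *For every optimal prefix machine, there is a partial computable function $\psi$ with $\psi(BB(n))=n$ for infinitely many $n$.*
2. *For some optimal prefix machine $V$, its Busy Beaver function satisfies $K(n\mid BB_V(n))\ge\log n-\log\log n-O(1)$ on a set of density one.*

*Proof.* For the first claim, recall that $U$ was arbitrary. We have $K(BB(n))=n\pm O(1)$, so $K(BB(n),n)\le n+O(1)$ by symmetry of information. Let $x$ consist of $BB(n)$ zeros and $y$ of $n$ zeros. Then $(x,y)\in\mathcal D_c(n)$ for a fixed $c$. By Lemma 5.5, $K(n\mid BB(n))$ is bounded for infinitely many $n$. One of the finitely many programs within this bound works infinitely often.

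For the second claim, run the construction of Lemma 5.1 with the function (4) and empty $z$. For $i\notin E$, the number $N_i$ is the largest number ever written at a level $\le i$. Indeed, numbers written by stage $N_i$ are at most $N_i$. After that stage, $N_i$ stays at levels $\ge i$. So Step 3 writes only above $i$, and moving another number to a level $\le i$ would erase $N_i$.

The requests in that proof give a prefix machine $W$ with a program of length $2i+3$ and output $N$ for each write of $N$ at level $i$, and no other programs. Define $V(1p)=W(p)$ and $V(0^5p)=U(p)$. This is an optimal prefix machine.

Let $n\ge4$ and suppose that $i=\lfloor(n-4)/2\rfloor\notin E$. Among programs of length at most $n$, those of the first kind have largest output $N_i$. Those of the second kind have outputs less than $BB(2i)\le N_i$, since $n-5\le2i$. Hence $BB_V(n)=N_i+1$, and Lemma 5.1(d) completes the proof. ∎

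### 6.3. Scope and remaining questions

Like [1, Theorem 5.6], our results compare the probabilities of individual datasets. They do not estimate the total probability of deception. The decoder in Lemma 5.5 is partial and has no time bound, so bounded surprise does not imply efficient prediction.

We do not know whether the logarithmic terms in Theorem 5.6 can be made constant by choosing another variant of the Busy Beaver function. It also remains open whether the theorem has an analogue for resource-bounded universal distributions.
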